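# Sharp Rates for Maximin Learning of Individualized Treatment Effects with Weakly Measured Domains

Claude

*Autonomous unpublished manuscript*

## Abstract

Symptom questionnaires cover some clinical domains far better than others, and a treatment may move only a few of them. The DRIFT method of Lu, Fei, Wang and Liu (2026) learns a maximin individualized treatment effect from $N$ subjects and $J$ items. Its known error bound is of order $\min(N,J)^{-1/8}$ and requires strongly measured domains and linearly independent domain-wise effects. We remove both requirements and sharpen the rate. Let $\lambda$ be the smallest eigenvalue of the loading Gram matrix and let $\kappa=\lambda N/(N+J)$. The unmodified DRIFT estimator has error $O_P(\kappa^{-1/2})$, simultaneously for all radii of the uncertainty set. In the original setting this is $\min(N,J)^{-1/2}$, which we show to be minimax optimal. If the outcome anchoring the uncertainty set is conditionally independent of the items, a new estimator has error $O_P(N^{-1/2}+e^{-c\kappa})$. The loadings and the latent distribution are unknown, and the ratio of factor strengths is unrestricted. For $J=O(N)$ we prove a lower bound of the same form.

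## 1 Introduction

### 1.1 Background

A drug can relieve one group of psychiatric symptoms while aggravating another. Lu et al. (2026) address this with DRIFT. They fit a latent factor model to the items and collect the linear combinations of factors that predict a global evaluation outcome (GEO) within excess loss $\delta$. They then seek the individualized treatment effect (ITE) with the best worst-case performance over this set.

Their main convergence result, Theorem 2, bounds the error in the ITE coefficients by

$$
\tilde E^{1/2}\max\{\tilde E^{1/2},\delta^{-1/2}\},\qquad \tilde E=\Big(\frac{N+J}{NJ}\Big)^{1/4}+N^{-1/2}.
$$

This is of order $\min(N,J)^{-1/8}$ for fixed $\delta$, and it diverges as $\delta\downarrow0$. Two of its conditions also exclude situations that motivate the method. The loading Gram matrix must have all eigenvalues of order $J$, so no domain can be represented by a vanishing fraction of the items. The Gram matrix of the factor-wise effects must be nonsingular, which fails if treatment leaves one factor unchanged.

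### 1.2 Related Literature

Maximin effects were introduced by Meinshausen and Bühlmann (2015) for weights in a simplex. Rothenhäusler et al. (2016) prove differentiability under a rank condition. Guo (2024) gives a perturbation bound for the weights involving the inverse of the smallest Gram eigenvalue. We rely instead on the classical fact that sublevel sets of smooth, strongly convex functions are strongly convex sets (Vial, 1983; Journée et al., 2010).

For generalized factor models, Chen and Li (2022) establish the optimal Frobenius rate of the joint likelihood estimator of Chen et al. (2019). Our Lemma 1 starts from a version of their bound. Chen et al. (2021) derive first-order bias corrections under strong factors. Inference on weak factors and their loadings is developed by Fan et al. (2024) for linear models and by Huang and Gu (2026) for generalized models. Our target is a functional of the latent distribution, which we estimate much more accurately than any subject's factors can be recovered.

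The closest work on such functionals concerns panel data. Beyhum et al. (2026) obtain exponentially small bias for average effects when the likelihood is known up to a finite-dimensional parameter. Bonhomme et al. (2024, 2026) construct moments that are orthogonal to higher order. Estimating the factors of a Taylor expansion from independent parts of the data is also an established device; see Nemirovski (2000) and Koltchinskii and Li (2023). We adapt that device to items that each have their own unknown parameters and whose Gram matrix may be badly conditioned.

### 1.3 Our Contribution

**Stability without a rank condition:** The maximin effect is a Lipschitz function of the factor-wise effects and of the gradient of the GEO loss. The constant does not deteriorate as the effects become collinear or as $\delta\downarrow0$ (Theorem 1).

**The optimal rate for DRIFT:** The original estimator has error $O_P(\kappa^{-1/2})$ uniformly in $\delta\ge0$ (Theorem 2). For strong factors this improves the exponent from $1/8$ to $1/2$. No estimator does better while dependence between the GEO and the item errors is unrestricted (Theorem 4).

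**Root-$N$ estimation with weak domains:** When that dependence is excluded, a corrected estimator has error $O_P(N^{-1/2}+e^{-c\kappa})$ (Theorem 3). For $J=O(N)$, information of order $\log N$ in the least measured latent direction is necessary and sufficient for the root-$N$ rate.

### 1.4 Outline of the Paper

Section 2 defines the target and states the stability theorem. Section 3 describes both estimators, Section 4 gives upper and lower bounds, and Section 5 discusses their limits. All proofs are in the Supplementary Material that follows.

## 2 Conceptual Framework

### 2.1 Problem formulation

We observe $N$ independent copies of $(X,A,O,Y_1,\dots,Y_J)$. The covariate vector $X\in\mathbb R^p$ includes an intercept, the treatment $A\in\{0,1\}$ is randomized, and $O$ is the GEO. The latent vector is $Z=Z^{(A)}\in\mathbb R^K$, where $\mathbb E[Z^{(a)}\mid X]=\Lambda^{(a)}X$. Put

$$
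B=(\Lambda^{(1)}-\Lambda^{(0)})^\top,\qquad \Sigma=\mathbb E XX^\top,\qquad \Xi=B^\top\Sigma B.
$$

Write $\bar z=(z^\top,-1)^\top$, and let $\alpha(\theta)$ denote the first $K$ coordinates of $\theta\in\mathbb R^{K+1}$. Item $j$ has an unknown parameter $\theta_j=(\alpha_j^\top,\zeta_j)^\top$ and satisfies

$$
\mathbb E[Y_j\mid Z,X,A]=\mu_j(\theta_j^\top\bar Z),\qquad \mu_j=\psi_j'. \tag{1}
$$

A binary item has $\psi_j(x)=\log(1+e^x)$ and loss $\ell_j(y,x)=\psi_j(x)-yx$. A continuous item has $\psi_j(x)=x^2/2$ and loss $(y-x)^2$. We abbreviate $\mu_j(\theta^\top\bar z)$ to $\mu_j(\theta;z)$, and likewise for $\mu_j'$.

The strength of the least measured direction enters through

$$
\lambda=\lambda_{\min}\Big(\sum_{j=1}^J\alpha_j\alpha_j^\top\Big),\qquad \kappa=\frac{\lambda N}{N+J}.
$$

Lu et al. (2026) assume $\lambda\asymp J$, in which case $\kappa\asymp\min(N,J)$.

### 2.2 On-target set and maximin effect

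Let $\ell_O$ be the logistic or squared loss, and let $\theta_{\rm GEO}$ minimize $\mathcal L(\theta)=\mathbb E\,\ell_O(O,\theta^\top\bar Z)$. This working model for $O$ may be misspecified. The on-target set is

$$
\Phi(\delta)=\{\theta:\mathcal L(\theta)\le\mathcal L(\theta_{\rm GEO})+\delta\}.
$$

The DRIFT effect, as identified in Theorem 1 of Lu et al. (2026), is $x\mapsto x^\top\beta^*(\delta)$, where

$$
\beta^*(\delta)=B\alpha(\theta^*),\qquad \theta^*\in\arg\min_{\theta\in\Phi(\delta)}\alpha(\theta)^\top\Xi\,\alpha(\theta). \tag{2}
$$

The vector $\beta^*(\delta)$ is the point of least $\Sigma$-norm in a compact convex set, so it is unique even if $\theta^*$ is not. It is unchanged by an invertible affine reparameterization of $Z$.

### 2.3 Geometric stability of the maximin effect

**Theorem 1 (Stability).** *Let $\Theta\subset\mathbb R^d$ be the closed ball of radius $R$ about the origin. Let $\mathcal L,\mathcal L'\in C^2(\Theta)$ have Hessian eigenvalues in $[h_-,h_+]$, with $h_->0$, and put $\chi=h_+/h_-$. For some $\delta\ge0$, suppose that*

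$$
\Phi=\{\mathcal L\le\min\mathcal L+\delta\}\quad\text{and}\quad\Phi'=\{\mathcal L'\le\min\mathcal L'+\delta\}
$$

*lie in the interior of $\Theta$. Let $F,F'$ be linear maps from $\mathbb R^d$ to a Hilbert space. If $\theta$ minimizes $\|F\cdot\|$ on $\Phi$ and $\theta'$ minimizes $\|F'\cdot\|$ on $\Phi'$, then*

$$
\|F'\theta'-F\theta\|\le R(1+\sqrt\chi)\|F'-F\|+\frac{3\chi}{h_-}\max(\|F\|,\|F'\|)\sup_\Theta\|\nabla\mathcal L'-\nabla\mathcal L\|.
$$

**Remark 1.** No such bound holds for weights in a simplex. For $0<t<1/4$, the segment from $(1,0)$ to $(1+t,\sqrt t)$ is closest to the origin at $(1,0)$. Move its second endpoint to $(1-2t,\sqrt t)$, and that endpoint becomes the closest point. A perturbation of size $3t$ has moved the solution by at least $\sqrt t$. The curvature of the on-target set prevents this.

## 3 Estimation Method

### 3.1 Generalized factor analysis

The constrained joint likelihood estimator solves

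$$
\min_{z_i,\theta_j}\sum_{i,j}\ell_j(y_{ij},\theta_j^\top\bar z_i)\quad\text{subject to}\quad\|\bar z_i\|\le C,\ \ \|\theta_j\|\le C. \tag{3}
$$

DRIFT regresses the fitted scores $\hat z_i$ on $x_i$ within each arm to obtain $\hat B$. It evaluates the empirical GEO loss at these scores to obtain $\hat{\mathcal L}$. With $\hat\Sigma$ the empirical second moment of $X$, it returns

$$
\hat\beta(\delta)=\hat B\alpha(\hat\theta),\qquad
\hat\theta\in\arg\min\big\{\|\hat\Sigma^{1/2}\hat B\alpha(\theta)\|:\hat{\mathcal L}(\theta)\le\min\hat{\mathcal L}+\delta\big\}. \tag{4}
$$

Our corrected estimator keeps (4) and changes its inputs. Its tuning constants are a small $\rho>0$ and two large centered balls $\mathcal Z\subset\mathbb R^K$ and $\Theta\subset\mathbb R^{K+1}$.

First solve (3) on a set $\mathcal I_0$ of $\lfloor N/4\rfloor$ subjects. Reparameterize the solution so that the fitted scores have empirical mean zero and identity covariance. Call the resulting item parameters $\theta_j^0$, with loadings $\alpha_j^0$. Define

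$$
H_S=\sum_{j\in S}\alpha_j^0\alpha_j^{0\top},\quad H=H_{[J]},\quad\hat\lambda=\lambda_{\min}(H),\quad
m=\Big\lfloor\min\Big\{\frac{\rho^2\hat\lambda N}{N+J},\log_2N\Big\}\Big\rfloor. \tag{5}
$$

Choose a pilot set of items $S_0$ and $2m$ blocks, all disjoint, such that

$$
H_{S_0}\succeq\frac H4,\qquad \frac H{32m}\preceq H_S\preceq\frac Hm,\quad |S|\le\frac Jm\quad\text{for every block }S. \tag{6}
$$

Section D.1 shows that random allocation finds such sets. Arrange the blocks into two *chains* of length $m$.

### 3.2 Correcting functions of the latent factors

For a new subject, compute the pilot score

$$
\tilde z=\arg\min_{z\in\mathcal Z}\sum_{j\in S_0}\{\psi_j(\theta_j^{0\top}\bar z)-Y_j\theta_j^{0\top}\bar z\}.
$$

Take a chain $S_1,\dots,S_m$ with working parameters $\vartheta_j\in\Theta$. For $j\in S_b$, put $c_j=H_{S_b}^{-1}\alpha_j^0/\mu_j'(\theta_j^0;\tilde z)$, and define

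$$
\begin{aligned}
D_b&=\sum_{j\in S_b}c_j\{Y_j-\mu_j(\vartheta_j;\tilde z)\},\\
M_b(z)&=\sum_{j\in S_b}c_j\alpha(\vartheta_j)^\top\int_0^1\mu_j'\big(\vartheta_j;\tilde z+x(z-\tilde z)\big)\,dx.
\end{aligned}\tag{7}
$$

For a smooth function $f$, let $\mathsf Sf(z)=\int_0^1\nabla f(\tilde z+x(z-\tilde z))\,dx$. Set

$$
f_0=f,\qquad f_b(z)=\mathsf Sf_{b-1}(z)^\top M_b(z)^{-1}D_b,\qquad Tf=\sum_{b=0}^mf_b(\tilde z). \tag{8}
$$

The statistic $Tf$ replaces the unobserved $f(Z)$. It is a linear combination of the derivatives of $f$ at $\tilde z$ up to order $m$, and $T1=1$. We apply it coordinatewise to vectors and write $T_i$ for its version for subject $i$.

With identity links and correct parameters, $Tf$ is a Taylor polynomial in which each factor $Z-\tilde z$ is replaced by an independent unbiased estimate. The matrices $M_b(z)$ account for nonlinear links.

### 3.3 Maximin estimation

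The working parameters are improved by letting each chain calibrate the other.

**Algorithm 1 (Corrected DRIFT).**

1. Compute $\theta_j^0$, $m$ and the blocks. Make one chain active, with $\vartheta_j=\theta_j^0$.
2. For $t=1,\dots,m$, take a fresh set $\mathcal I_t$ of $n_t=\lfloor N(m^{-1}+2^{t-m})/8\rfloor$ subjects. Compute $T_i$ from the active chain. For each item in the other chain, set
$$
\vartheta_j\in\arg\min_{\theta\in\Theta}\sum_{i\in\mathcal I_t}T_i\big[z\mapsto\psi_j(\theta^\top\bar z)-y_{ij}\theta^\top\bar z\big]. \tag{9}
$$
Then make the updated chain active.
3. Take $\lfloor N/4\rfloor$ further subjects. Obtain $\hat B$ by regressing $T_i[z]$ on $x_i$ within each arm. Let $\hat{\mathcal L}(\theta)$ be the average of $T_i[\ell_O(o_i,\theta^\top\bar z)]$, and let $\hat\Sigma$ be the average of $x_ix_i^\top$.
4. Solve (4) with both minimizations restricted to $\Theta$. Call the result $\check\beta(\delta)$.

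The algorithm uses at most $N$ subjects and does not require $\lambda$ to be known. If any step is undefined, it returns zero.

The leading error caused by incorrect working parameters turns out to be an affine change of $Z$. Such a change does not affect $\beta^*$, and each round of Step 2 contracts the remaining error.

## 4 Theoretical Properties

We fix $K$, $p$, constants $C,\sigma\ge1$, and the law of $(X,A)$. Everything else, including $J$, may vary with $N\to\infty$. The upper bounds hold along every such sequence and are therefore uniform over the model. Constants in $\lesssim$ and $\asymp$ depend only on the fixed quantities.

### 4.1 Estimation Consistency

**Assumption 1.** $\|\bar Z^{(a)}\|\le C$ almost surely, $\max_j\|\theta_j\|\le C$, $\|\theta_{\rm GEO}\|\le C$, and $\mathbb EO^4\le C^4$.

**Assumption 2.** Given $(Z,X,A)$, the errors $Y_j-\mu_j(\theta_j;Z)$ are independent and centered, with sub-Gaussian norm at most $C$.

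**Assumption 3.** $\operatorname{Cov}(Z)\succeq\sigma^{-1}I$, the matrix $\Sigma$ is finite and nonsingular, and $0<\mathbb P(A=1)<1$.

These are the boundedness, noise and nondegeneracy conditions of Lu et al. (2026), without their conditions on $\lambda$ and $\Xi$. We have made three conventions explicit: $X$ has an intercept, the GEO minimizer is bounded, and latent nondegeneracy refers to the covariance.

**Lemma 1.** *Under Assumptions 1–3, there is a constant $\kappa_0$ such that, if $\kappa\ge\kappa_0$, the following hold with probability tending to one.*

*(a) After an invertible affine transformation of the scores in (3), $N^{-1}\sum_i\|\hat z_i-z_i\|^2\lesssim\kappa^{-1}$.*

*(b) We have $\|\theta_j^0\|\le C^2$ and $\hat\lambda\asymp\lambda$. There is an affine reparameterization of $Z$, determined by the subjects in $\mathcal I_0$ and bounded together with its inverse, in which $\sum_j\|\theta_j^0-\theta_j\|^2\lesssim1+J/N$.*

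**Theorem 2 (The DRIFT estimator).** *Under Assumptions 1–3, there is a constant $\kappa_0$ such that, if $\kappa\ge\kappa_0$,*

$$
\sup_{\delta\ge0}\|\hat\beta(\delta)-\beta^*(\delta)\|=O_P(\kappa^{-1/2}).
$$

*In particular, the error is $O_P(N^{-1/2}+J^{-1/2})$ when $\lambda\asymp J$.*

The supremum also controls $\hat\beta(\hat\delta)-\beta^*(\hat\delta)$ for any data-driven radius $\hat\delta$. The proof uses only the strong convexity of the item losses and their centered sub-Gaussian scores, so it covers any item loss with these properties.

A faster rate requires one more condition.

**Assumption 4.** Assumption 2 also holds given $V=(Z,X,A,O)$.

This holds if $O$ is conditionally independent of the items given $(Z,X,A)$. It does not require a correct model for $O$.

**Theorem 3 (The corrected estimator).** *Under Assumptions 1–4, there are tuning constants depending only on $(K,C,\sigma)$, and constants $c,\kappa_0>0$, such that, if $\kappa\ge\kappa_0$,*

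$$
\sup_{\delta\ge0}\|\check\beta(\delta)-\beta^*(\delta)\|=O_P\big(N^{-1/2}+e^{-c\kappa}\big).
$$

*In particular, the error is $O_P(N^{-1/2})$ when $\lambda\ge(2c)^{-1}(1+J/N)\log N$.*

For example, take $J=N$ and let all but one of the Gram eigenvalues be of order $N$. The root-$N$ rate holds if the last eigenvalue is a large multiple of $\log N$. That information may come from a few items with substantial loadings, or from all items with loadings of order $\sqrt{(\log N)/N}$.

### 4.2 Minimax Optimality

**Theorem 4 (Lower bounds).** *Take binary items, squared loss for the GEO, $\mathbb P(A=1)=1/2$, and $C,\sigma$ sufficiently large in terms of $K$. For an integer $1\le\lambda_0\le J/K$, let $\mathcal P_1$ contain the distributions satisfying Assumptions 1–3 with $\lambda\ge\lambda_0$. Let $\mathcal P_2$ be the subclass satisfying Assumption 4. There are absolute constants $c',C'>0$ such that, for every $\delta\in[0,1/64]$ and every estimator $\tilde\beta$,*

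$$
\begin{aligned}
\sup_{\mathcal P_1}\mathbb P\big\{\|\tilde\beta-\beta^*(\delta)\|\ge c'(N^{-1/2}+\lambda_0^{-1/2})\big\}&\ge\tfrac14,\\
\sup_{\mathcal P_2}\mathbb P\big\{\|\tilde\beta-\beta^*(\delta)\|\ge c'(N^{-1/2}+\sqrt\delta\,e^{-C'\lambda_0})\big\}&\ge\tfrac14.
\end{aligned}
$$

*For $K=1$, both bounds remain valid under the additional restriction $\Xi\ge1$.*

Since $\kappa^{-1}=\lambda^{-1}+J/(N\lambda)$, Theorem 2 is minimax optimal when $\lambda\asymp J$, and also when $J=O(N)$. For $J=O(N)$ and fixed $\delta\in(0,1/64]$, Theorem 3 is optimal up to the constant in the exponent. The gap between $\lambda^{-1/2}$ and $e^{-c\lambda}$ is thus the cost of allowing the GEO to share errors with the items.

## 5 Discussion

The accuracy of DRIFT is governed by the least measured latent direction and by the relation between the GEO and the item errors. Collinear treatment effects and small radii do not slow convergence. The role of Assumption 4 suggests obtaining the global rating independently of the item assessment when the design permits.

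Several questions remain open. The exponential constants in Theorems 3 and 4 are not matched. When $J\gg N$ and $\lambda\ll J$, we do not claim that Theorem 2 is optimal, and we establish optimality of Theorem 3 only in its root-$N$ range. The lower bounds are proved for squared GEO loss. Finally, our results concern an observed GEO and a global solution of (3). Algorithm 1 has conservative tuning constants, and we have not evaluated it numerically.

## Supplementary Material

### A. Proof of Theorem 1

Put $\eta=\sup_\Theta\|\nabla\mathcal L'-\nabla\mathcal L\|$. Primes in this section refer to the second problem.

**Support points.** Fix a unit vector $v$. For $t\ge0$, let $x(t)$ minimize $\mathcal L+t\langle v,\cdot\rangle$ on $\Theta$, and put $D(t)=\mathcal L(x(t))-\mathcal L(x(0))$. Strong convexity gives

$$
\|x(t)-x'(t)\|\le\eta/h_-,\qquad \|x(t)-x(s)\|\le|t-s|/h_-.
$$

While $D(t)\le\delta$, the point $x(t)$ is interior and $\nabla\mathcal L(x(t))=-tv$. In this range,

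$$
t\le2Rh_+,\qquad \frac{dD}{dt}=t\,v^\top(\nabla^2\mathcal L)^{-1}v\ge\frac t{h_+},\qquad D(t)=\int_0^t\langle v,x(s)-x(t)\rangle\,ds,
$$

where the last formula follows by integration by parts. Hence $D$ first reaches $\delta$ at some $t_0\le2Rh_+$. Put $g(v)=x(t_0)$.

For $y\in\Phi$, strong convexity yields $0\ge-t_0\langle v,y-g(v)\rangle+h_-\|y-g(v)\|^2/2$. Therefore

$$
\langle v,y-g(v)\rangle\ge\frac{\|y-g(v)\|^2}{4R\chi}. \tag{S1}
$$

This is trivial if $\delta=0$, when $\Phi$ is a point. Thus $g(v)$ is the unique minimizer of $\langle v,\cdot\rangle$ on $\Phi$.

Suppose $t_0\le t_0'$; the other case is symmetric. Then

$$
\frac{t_0'^2-t_0^2}{2h_+}\le D'(t_0')-D'(t_0)=D(t_0)-D'(t_0)\le\frac{2t_0\eta}{h_-}.
$$

It follows that $t_0'-t_0\le2\chi\eta$, and so $\|g(v)-g'(v)\|\le h:=3\chi\eta/h_-$ for every $v$. Comparing support functions shows that the Hausdorff distance between $\Phi$ and $\Phi'$ is also at most $h$.

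**Minimum-norm points.** Write $b=F\theta$, $b'=F'\theta'$, $e=\|F'-F\|$ and $q=Re+h\max(\|F\|,\|F'\|)$. If $b$ or $b'$ vanishes, the Hausdorff bound gives $\|b'-b\|\le q$.

Otherwise put $w=F^*b$ and $w'=F'^*b'$. Since $\langle w,\theta\rangle=\|b\|^2$, we have $\|w\|\ge\|b\|^2/R$. Similarly $w'\ne0$. First-order optimality gives $\theta=g(w/\|w\|)$ and $\theta'=g'(w'/\|w'\|)$.

Set $y=g(w'/\|w'\|)-\theta$. Then $\|F'y-(b'-b)\|\le q$ and $\langle w',y\rangle\le0$. By (S1),

$$
-\frac{\|b\|^2\|y\|^2}{4R^2\chi}\ge\langle w'-w,y\rangle=\langle b'-b,F'y\rangle+\langle b,(F'-F)y\rangle.
$$

Consequently

$$
\|b'-b\|^2-q\|b'-b\|\le e\|b\|\|y\|-\frac{\|b\|^2\|y\|^2}{4R^2\chi}\le R^2\chi e^2.
$$

This gives $\|b'-b\|\le q+R\sqrt\chi\,e$. ∎

### B. Proof of Lemma 1

Let $n$ be $N$ or $\lfloor N/4\rfloor$. Let $\Pi=(\theta_j^\top\bar z_i)$ be the true $n\times J$ matrix, let $\hat\Pi$ be its fitted version, and let $E$ be the matrix of loss derivatives at $\Pi$. Feasibility of the truth and strong convexity on $[-C^2,C^2]$ give

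$$
\|\hat\Pi-\Pi\|_F^2\lesssim|\langle E,\hat\Pi-\Pi\rangle|\le\sqrt{2K+2}\,\|E\|\,\|\hat\Pi-\Pi\|_F.
$$

A matrix with independent centered entries of bounded sub-Gaussian norm has operator norm $O(\sqrt n+\sqrt J+t)$ with probability at least $1-2e^{-t^2}$ (Vershynin, 2018, Theorem 4.4.5). Applying this conditionally, with $t=\sqrt n$, gives $\|\hat\Pi-\Pi\|_F^2\lesssim N+J$ with probability tending to one. We also work on the event that the sample covariance of the $z_i$ is at least $I/(2\sigma)$.

(a) Let $U,\hat U$ be the centered score matrices and $W$ the true loading matrix. Center the columns of $\hat\Pi-\Pi$ and multiply on the right by $W(W^\top W)^{-1}$. For some $K\times K$ matrix $Q$, this gives

$$
\|\hat UQ-U\|_F^2\lesssim(N+J)/\lambda=N/\kappa.
$$

Because $U^\top U\succeq nI/(2\sigma)$, both $\hat U$ and $Q$ have rank $K$ when $\kappa_0$ is large.

(b) Standardize both sets of scores on $\mathcal I_0$, and use the same letters for the transformed matrices. For the true scores, this transformation and its inverse are bounded. Now $\|\theta_j^0\|^2=n^{-1}\sum_i\hat\Pi_{ij}^2\le C^4$. With $G=\hat U^\top U/n$,

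$$
n^{-1}\|\hat\Pi-\Pi\|_F^2=\|\zeta^0-\zeta\|^2+\|W^0\|_F^2+\|W\|_F^2-2\operatorname{tr}(GW^\top W^0).
$$

Here $\|G\|\le1$, and the maximum of the trace over such matrices is attained at an orthogonal matrix. After the corresponding rotation of $Z$, the right side is at least $\sum_j\|\theta_j^0-\theta_j\|^2$. Finally, the smallest singular values of $W^0$ and $W$ differ by $O(\sqrt{1+J/N})=O(\sqrt{\lambda/\kappa})$. Hence $\hat\lambda\asymp\lambda$. ∎

### C. Proof of Theorem 2

We first fix conventions used here and in Section D. Call a parameterization $QZ+q$ *balanced* if $\|Q\|,\|Q^{-1}\|,\|q\|\le C_0$. Choose $C_0=C_0(C,\sigma)\ge2$ so that the parameterization in Lemma 1(b) meets these bounds with $C_0/2$.

In any balanced parameterization, $Z$, $\theta_j$, $\theta_{\rm GEO}$, $\Lambda^{(a)}X$ and $B$ are uniformly bounded. For either link, the Hessian of $\mathbb E\psi(\theta^\top\bar Z)$ has eigenvalues of order one on each fixed ball. By convexity, $\mathcal L$ grows at least linearly outside the unit ball about $\theta_{\rm GEO}$.

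Put $\bar\delta=\mathcal L(0)-\min\mathcal L+1\lesssim1$. Choose $\mathcal Z$ to contain the support of $Z$ in every balanced parameterization. Choose $\Theta$, of radius $R\ge C^2$, to contain the $2$-neighborhoods of all $\theta_j$ and of $\Phi(\bar\delta+1)$ in every such parameterization.

We use the Sobolev inequality $\|g\|_{C^3}^2\lesssim\sum_{|k|\le l}\int(\partial^kg)^2$, valid on a bounded convex domain in $\mathbb R^d$ for $l>3+d/2$. If $g$ averages $n$ independent centered functions whose derivatives through order $l$ have uniformly bounded variances, it implies

$$
\mathbb E\|g\|_{C^3}^2\lesssim n^{-1}. \tag{S2}
$$

**Lemma S1.** *Fix a balanced parameterization, and let $\hat\Sigma$ be computed from $n\ge K$ subjects. Suppose that its eigenvalues are of order one and that*

$$
e=\|\hat B-B\|+\|\nabla\hat{\mathcal L}-\nabla\mathcal L\|_{C^1(\Theta)}
$$

*is below a small constant. Then (4), restricted to $\Theta$, has error $O(e+e_X)$ uniformly in $\delta\ge0$, where $\mathbb Ee_X^2\lesssim n^{-1}$. If $\hat{\mathcal L}$ is globally convex, the restriction may be omitted.*

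*Proof.* The empirical and population excess losses differ by $O(e)$ on $\Theta$. For $\delta\ge\bar\delta$, zero is feasible in both problems and both effects vanish. For $\delta\le\bar\delta$, both sets are interior to $\Theta$ and both Hessians have eigenvalues of order one. A globally convex $\hat{\mathcal L}$ then has the same sublevel set with or without the restriction.

Put $\Xi_n=B^\top\hat\Sigma B$ and $e_X=\|\Xi^{-1/2}(\Xi_n-\Xi)\|_F$, using pseudoinverses. The vector $\tau=B^\top X$ is bounded and lies in the range of $\Xi$. Thus

$$
\mathbb Ee_X^2\le n^{-1}\mathbb E\big[\|\Xi^{-1/2}\tau\|^2\|\tau\|^2\big]\lesssim n^{-1}.
$$

Let $\mathbf X$ be the design matrix and $\Omega=\Xi^{-1/2}\Xi_n\Xi^{-1/2}$. The matrices $n^{-1/2}\mathbf XB$ and $\Omega^{1/2}\Xi^{1/2}$ have the same Gram matrix. Hence $n^{-1/2}\mathbf XB=U\Omega^{1/2}\Xi^{1/2}$ for some $U$ with orthonormal columns. Moreover,

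$$
\|(\Omega^{1/2}-I)\Xi^{1/2}\|_F=\|(\Omega^{1/2}+I)^{-1}(\Omega-I)\Xi^{1/2}\|_F\le e_X.
$$

Apply Theorem 1 to $F\theta=U\Xi^{1/2}\alpha(\theta)$ and $F'\theta=n^{-1/2}\mathbf X\hat B\alpha(\theta)$. These maps are bounded and $\|F'-F\|\lesssim e+e_X$. Therefore

$$
\|B\alpha(\hat\theta-\theta^*)\|\lesssim\|F(\hat\theta-\theta^*)\|\le\|F'\hat\theta-F\theta^*\|+R\|F'-F\|\lesssim e+e_X.
$$

Adding $\|(\hat B-B)\alpha(\hat\theta)\|\le Re$ completes the proof. ∎

The DRIFT estimator is affine invariant, so we may use the scores in Lemma 1(a). Put $d_i=\|\hat z_i-z_i\|$. For either GEO loss, replacing $z_i$ by $\hat z_i$ changes its gradient and Hessian in $\theta$ by $O\{(1+|o_i|)d_i+d_i^2\}$, uniformly on $\Theta$. By Cauchy–Schwarz, the average change is $O(\kappa^{-1/2})$ with probability tending to one. The same holds for the least-squares coefficients, since both arm-wise design matrices are well conditioned with probability tending to one.

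With the true $z_i$, the errors in these quantities are $O_P(N^{-1/2})$, by (S2) and Chebyshev's inequality. Thus Lemma S1 applies for large $\kappa_0$. Since $\lambda\le C^2J$ implies $\kappa\le C^2N$, Theorem 2 follows. ∎

### D. Proof of Theorem 3

Condition on $\mathcal I_0$ and on the event in Lemma 1(b). We choose small constants $r$, $\epsilon$ and $\rho\le\epsilon$ in this order, then a large $\kappa_0$, and finally let $N\to\infty$. In particular, $m$ exceeds any prescribed constant. Except in failure probabilities, implicit constants below do not depend on $\epsilon$ or $\rho$.

#### D.1 Blocks and pilot scores

Assign each item independently to $S_0$ with probability $1/2$, and to each of $8m$ boxes with probability $1/(16m)$. A set $S$ with inclusion probability $\pi$ satisfies

$$
\mathbb E\|\pi^{-1}H^{-1/2}H_SH^{-1/2}-I\|_F^2\le\pi^{-1}\sum_j(\alpha_j^{0\top}H^{-1}\alpha_j^0)^2\le\frac{KC^4}{\pi\hat\lambda}\lesssim\rho^2.
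$$

A box has more than $J/m$ items with probability at most $1/16$. For small $\rho$, each box and the pilot set therefore violate (6) with probability at most $1/8$. By Markov's inequality, with probability at least $5/8$ the pilot set and at least half the boxes satisfy (6). Fix such an allocation.

Put $\omega=\hat\lambda/m\ge\rho^{-2}(1+J/N)$. We use the dual norms

$$
|v|_H=(v^\top Hv/\hat\lambda)^{1/2}\ge\|v\|,\qquad |v|_*=(\hat\lambda\,v^\top H^{-1}v)^{1/2}\le\|v\|.
$$

For an array indexed by items, let $\|x\|_S^2=\omega^{-1}\sum_{j\in S}\|x_j\|^2$. Condition (6) gives $\sum_{j\in S}|\alpha_j^0|_*^2\le K\omega$ and $|H_S^{-1}\alpha_j^0|_H\le32|\alpha_j^0|_*/\omega$ for every block. Since $\mu_j'\asymp1$ on bounded sets,

$$
\sum_{j\in S}|c_j|_H^2\lesssim\frac1\omega,\qquad
\sum_{j\in S}|c_j|_H\|x_j\|\lesssim\|x\|_S,\qquad
\sum_{j\in S}|c_j|_H\|x_j\|\|y_j\|\lesssim\|x\|_S\|y\|_S. \tag{S3}
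$$

For a new subject, write $u=|\tilde z-Z|_H$. In the parameterization of Lemma 1(b), strong convexity of the pilot objective gives

$$
u\lesssim\hat\lambda^{-1/2}\Big\|\sum_{j\in S_0}H^{-1/2}\alpha_j^0\{Y_j-\mu_j(\theta_j^0;Z)\}\Big\|.
$$

Given $V$, the sum has mean of norm $O(\sqrt{1+J/N})$, and its centered version has bounded sub-Gaussian norm. Hence

$$
\mathbb E[u^{8m}\mid V]^{1/(8m)}\lesssim\sqrt{(m+1+J/N)/\hat\lambda}\lesssim\rho. \tag{S4}
$$

#### D.2 The correction with imperfect parameters

A *state* consists of a parameterization with true quantities $(Z,\theta_j)$, an active chain, working parameters $\vartheta_j\in\Theta$, and reference parameters $\tilde\vartheta_j\in\Theta$. The reference parameters are used only in the proof, to separate systematic error from item-specific noise. Define

$$
\begin{aligned}
s_b&=\|\tilde\vartheta-\theta\|_{S_b},& s&=\sum_{b=1}^m2^{-b}s_b,\\
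\nu_b&=\sum_{j\in S_b}c_j\{\mu_j(\tilde\vartheta_j;Z)-\mu_j(\vartheta_j;Z)\},&\nu&=\sum_{b=1}^m2^{-b}(\mathbb E|\nu_b|_H^2)^{1/2}.
\end{aligned}
$$

Expectations here are over a new subject, with the state fixed. Put $\Delta=\epsilon s+\nu+2^{-m}$ and

$$
Z^+=Z+H_{S_1}^{-1}\sum_{j\in S_1}\alpha_j^0(\theta_j-\tilde\vartheta_j)^\top\bar Z.
$$

This is an affine function of $Z$. When it is invertible, let $\theta_j^+$ be the true item parameters in the parameterization $Z^+$. Call the state *regular* if:

- both $Z$ and $Z^+$ are balanced;
- $\|\theta-\theta^0\|_S$ and $\|\theta^+-\theta^0\|_S$ are at most $\epsilon$ on all blocks;
- $\|\vartheta-\theta^0\|_S$ and $\|\tilde\vartheta-\theta^0\|_S$ are at most $\epsilon$ on active blocks;
- $\mathbb E[u^{8m}\mid V]\le\epsilon^{8m}$.

Let $\mathcal C$ be the convex hull of $\tilde z,Z,Z^+$, and define

$$
[f]_k=\frac1{k!}\sup_{z\in\mathcal C,\ |v_l|_H\le1}|\nabla^kf(z)[v_1,\dots,v_k]|,\qquad \|f\|_{\mathcal A}=\sum_{k\ge0}r^k[f]_k.
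$$

Gradient values are measured in $|\cdot|_*$, and matrix values in the operator norm of $|\cdot|_H$. By Leibniz's rule, $\|\cdot\|_{\mathcal A}$ is submultiplicative.

The logistic function has modulus at most one on the strip $|\operatorname{Im}x|\le\pi/2$. Cauchy's estimate gives $|\mu_j^{(k)}|\le k!$ for $k\ge1$, and this also holds for the identity link. Thus, for $rR\le1/2$ and $\theta\in\Theta$, each $\theta$-derivative of fixed order of $\psi_j(\theta^\top\bar z)$ has bounded $\mathcal A$-norm.

**Lemma S2.** *In a regular state, let $f$ be a function that may depend on $V$. Suppose $\|f\|_{\mathcal A}\le\phi(V)(1+u)$. Then*

$$
\|Tf\|_{L^q}\lesssim\|\phi\|_{L^q}\quad(q=2,4),\qquad |\mathbb ETf-\mathbb Ef(Z^+)|\lesssim\|\phi\|_{L^2}\,\Delta.
$$

*Proof.* **Step 1: inverting $M_b$.** Replacing the factor $\alpha(\vartheta_j)$ in (7) by $\alpha_j^0$ changes $M_b(z)$ by $O(\epsilon)$, by (S3). The resulting matrix is $H_{S_b}^{-1}\sum_jw_j\alpha_j^0\alpha_j^{0\top}$, with $w_j\asymp1$. It is self-adjoint, with eigenvalues of order one, in the inner product defined by $H_{S_b}/\omega$. That norm is equivalent to $|\cdot|_H$ by (6). Thus $M_b^{-1}$ exists and is bounded on $\mathcal Z$.

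Differentiation and (S3) give $[M_b]_k\lesssim R^k$. Leibniz's rule gives

$$
[M_b^{-1}]_k\le[M_b^{-1}]_0\sum_{l=1}^k[M_b]_l[M_b^{-1}]_{k-l}\qquad(k\ge1).
$$

Multiplying by $r^k$ and taking partial sums shows that $\|M_b^{-1}\|_{\mathcal A}\lesssim1$ for small $r$.

**Step 2: moments.** Let $\mathbb E'$ denote expectation given $V$ and the pilot items. Under this conditioning the $D_b$ are independent, and

$$
\mathbb E'D_b=M_b(Z)(Z-\tilde z)+e_b+\nu_b,\qquad e_b=\sum_{j\in S_b}c_j\{\mu_j(\theta_j;Z)-\mu_j(\tilde\vartheta_j;Z)\}.
$$

By (S3), $|e_b|_H\lesssim s_b\le2\epsilon$ and $|\nu_b|_H\lesssim\epsilon$. The centered part of $D_b$ has conditional $L^4$ norm $O(\omega^{-1/2})$. Hence $(\mathbb E'|D_b|_H^4)^{1/4}\lesssim u+\epsilon$.

Differentiating under the integral gives $[\mathsf Sf]_k\le[f]_{k+1}$. Therefore $\|f_b\|_{\mathcal A}\lesssim|D_b|_H\|f_{b-1}\|_{\mathcal A}$. For a constant $C_1$ and $U=C_1(u+\epsilon)$, independence and Cauchy–Schwarz now give

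$$
(\mathbb E'\|f_b\|_{\mathcal A}^4)^{1/4}\le\phi(1+u)U^b,\qquad
\mathbb E[(1+u)^4U^{4b}\mid V]^{1/4}\le2(2C_1\epsilon)^b \tag{S5}
$$

for $b\le m$. Take $2C_1\epsilon\le1/2$ and sum over $b$ to obtain the moment bounds.

**Step 3: telescoping.** Since $\mathsf Sf(Z)^\top(Z-\tilde z)=f(Z)-f(\tilde z)$, we have

$$
\mathbb E'f_b(Z)=\mathbb E'\big[f_{b-1}(Z)-f_{b-1}(\tilde z)+\mathsf Sf_{b-1}(Z)^\top M_b(Z)^{-1}(e_b+\nu_b)\big].
$$

Summing yields

$$
\mathbb E'Tf=f(Z)+\sum_{b=1}^m\mathbb E'[\mathsf Sf_{b-1}(Z)]^\top M_b(Z)^{-1}(e_b+\nu_b)+\mathbb E'[f_m(\tilde z)-f_m(Z)].
$$

Take expectations and apply (S5). Up to a factor $O(\|\phi\|_{L^2})$, the last term contributes at most $2^{-m}$. The terms containing $\nu_b$ contribute at most $\nu$, by Cauchy–Schwarz. The terms containing $e_b$ with $b\ge2$ contribute at most $\sum_{b\ge2}(2C_1\epsilon)^{b-1}s_b\lesssim\epsilon s$.

**Step 4: the first block.** By the definition of $c_j$,

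$$
I=\sum_{j\in S_1}c_j\mu_j'(\theta_j^0;\tilde z)\alpha_j^{0\top},\qquad
Z^+-Z=\sum_{j\in S_1}c_j\mu_j'(\theta_j^0;\tilde z)(\theta_j-\tilde\vartheta_j)^\top\bar Z.
$$

Apply the mean value theorem to $e_1$. The resulting slope for item $j$ differs from $\mu_j'(\theta_j^0;\tilde z)$ by $O(u+\|\theta_j-\theta_j^0\|+\|\tilde\vartheta_j-\theta_j^0\|)$. The integral in $M_1(Z)$ differs from the same quantity by $O(u+\|\vartheta_j-\theta_j^0\|)$. Thus (S3) gives

$$
|e_1-(Z^+-Z)|_H\lesssim(u+\epsilon)s_1,\qquad \|M_1(Z)^{-1}-I\|\lesssim u+\epsilon,\qquad |Z^+-Z|_H\lesssim s_1.
$$

Also $|\mathsf Sf(Z)-\nabla f(Z)|_*\lesssim u\|f\|_{\mathcal A}$. Taylor's formula at $Z$, with $s_1\le2\epsilon$, now shows that

$$
|f(Z)+\mathsf Sf(Z)^\top M_1(Z)^{-1}e_1-f(Z^+)|\lesssim\|f\|_{\mathcal A}(u+\epsilon)s_1.
$$

The expectation of the right side is $O(\|\phi\|_{L^2}\epsilon s)$. ∎

#### D.3 One calibration round

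**Lemma S3.** *Perform (9) from a regular state, using $n=n_t$ fresh subjects. Describe the new state in the parameterization $Z^+$, and denote its errors by $s_b^{\rm new}$ and $\nu^{\rm new}$. There are reference parameters, variables $\xi_b\ge0$, and an event $\mathcal E$ of probability $1-O(m^2N^{-1/2})$ on which, for all updated blocks,*

$$
s_b^{\rm new}\le C_2\Delta+\xi_b,\qquad \|\vartheta-\tilde\vartheta\|_{S_b}\lesssim\rho,\qquad \xi_b,\ \nu^{\rm new}\le N^{-1/4}.
$$

*Moreover, $\mathbb E[(\xi_b+\nu^{\rm new})1_{\mathcal E}]\lesssim n^{-1/2}$. The constant $C_2$ does not depend on $\epsilon$ or $\rho$.*

*Proof.* Let $\mathbb P_n$ denote the average over the fresh subjects. Let $\mathcal G$ be generated by their variables $V$, pilot items and active items. For either link, define

$$
Q(\theta,\theta^\circ)=\mathbb P_nT\big[\psi(\theta^\top\bar z)-\mu(\theta^\circ;Z^+)\theta^\top\bar z\big].
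$$

Let $Q_0$ be the expectation of the bracket evaluated at $z=Z^+$. The function $Q_0(\cdot,\theta^\circ)$ is strongly convex, with stationary point $\theta^\circ$.

By Lemma S2 and (S2), $\|Q-Q_0\|_{C^3(\Theta^2)}$ is at most $O(\Delta)$ plus a variable with second moment $O(1/n)$. Regularity makes $\Delta\lesssim\epsilon+2^{-m}$ small. Outside a $\mathcal G$-measurable event of probability $O(1/n)$, we therefore have, simultaneously for all updated items:

- $Q(\cdot,\theta_j^+)$ has Hessian eigenvalues of order one and bounded third derivatives;
- its minimizer over $\Theta$, which we take as $\tilde\vartheta_j$, is within distance one of $\theta_j^+$;
- $\mathbb P_n\|T\bar z\|^2\lesssim1$, by the fourth-moment bound in Lemma S2.

Work on this event.

**Systematic error.** Put $g_j(z)=\bar z\{\mu_j(\theta_j^+;z)-\mu_j(\theta_j^+;Z^+)\}$. Strong convexity gives $\|\tilde\vartheta_j-\theta_j^+\|\lesssim\|\mathbb P_nTg_j\|$.

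The $H$-diameter of $\mathcal C$ is $O(1+u)$. Hence each coordinate of $g_j$ has $\mathcal A$-norm $O\{|\alpha(\theta_j^+)|_*(1+u)\}$. Since $g_j(Z^+)=0$, Lemma S2 gives

$$
\|\mathbb ETg_j\|\lesssim|\alpha(\theta_j^+)|_*\Delta,\qquad
\mathbb E\|(\mathbb P_n-\mathbb E)Tg_j\|^2\lesssim|\alpha(\theta_j^+)|_*^2/n.
$$

Regularity implies $\sum_{j\in S}|\alpha(\theta_j^+)|_*^2\lesssim\omega$ on every block. Thus $s_b^{\rm new}\le C_2\Delta+\xi_b$ with $\mathbb E\xi_b^2\lesssim1/n$.

**Item-specific noise.** The actual update $\vartheta_j$ minimizes $Q(\theta,\theta_j^+)-\theta^\top v_j$, where

$$
v_j=\mathbb P_n\big[\{Y_j-\mathbb E(Y_j\mid V)\}T\bar z\big].
$$

Given $\mathcal G$, the $v_j$ are independent and centered, with sub-Gaussian norm $O(n^{-1/2})$. Put $d_j=\vartheta_j-\tilde\vartheta_j$. Then

$$
\|d_j\|\lesssim\|v_j\|,\qquad \|d_j-\nabla_\theta^2Q(\tilde\vartheta_j,\theta_j^+)^{-1}v_j\|\lesssim\|v_j\|^2.
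$$

The first bound follows from strong convexity. For small $v_j$, both minimizers are interior, and Taylor expansion of their first-order conditions gives the second. For $v_j$ bounded away from zero, the second follows from the first.

Consequently the $d_j$ are conditionally independent, with means $O(1/n)$ and fourth moments $O(1/n^2)$. Since $n\ge N/(16m)$,

$$
\frac{|S|}{n\omega}\le\frac{16J}{N\omega}\le16\rho^2.
$$

Thus $\|d\|_S^2$ has conditional mean $O(\rho^2)$ and variance $O(1/n)$. It is $O(\rho^2)$ except with probability $O(1/n)$.

Fix $z,\tilde z\in\mathcal Z$. The differences $\mu_j(\tilde\vartheta_j;z)-\mu_j(\vartheta_j;z)$ are conditionally independent, with means and variances $O(1/n)$. By (S3),

$$
\mathbb E\Big[\Big|\sum_{j\in S}c_j\{\mu_j(\tilde\vartheta_j;z)-\mu_j(\vartheta_j;z)\}\Big|_H^2\,\Big|\,\mathcal G\Big]\lesssim\frac1{n\omega}+\frac{|S|}{n^2\omega}\lesssim\frac1n.
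$$

The law of $(Z^+,\tilde z)$ for a new subject was fixed before this round. Integrating against it shows that $\nu^{\rm new}$ has conditional second moment $O(1/n)$. Markov's inequality and a union bound over the blocks complete the proof. ∎

#### D.4 Iteration and conclusion

Choose $\epsilon$ so that $C_2\epsilon\le1/2$. Start in the parameterization of Lemma 1(b), with $\vartheta=\tilde\vartheta=\theta^0$. Use $[t]$ to index the state after round $t$. Initially, $\|\theta^{[0]}-\theta^0\|_S\lesssim\rho$ on every block and $\nu^{[0]}=0$.

We show by induction that the states are regular as long as the events in Lemma S3 occur. Suppose the states before $t$ are regular and the first $t$ events occur. Then, for $l\le t$,

$$
\max_bs_b^{[l]}\lesssim2^{-l}\rho+2^{-m}+N^{-1/4}.
$$

The sum of these bounds is $O(\rho+m2^{-m}+mN^{-1/4})=O(\rho)$ when $\kappa_0$ and $N$ are large.

Each change of parameterization has the form $Z^{[l+1]}=Z^{[l]}+G_l\bar Z^{[l]}$. By (S3), $G_l$ has norm $O(s^{[l]})$ as a map from the Euclidean norm to $|\cdot|_H$. Since $\|v\|\le|v|_H$, composition shows that both $Z^{[t]}$ and $Z^{[t+1]}$ have the form $Z^{[0]}+G\bar Z^{[0]}$, with $G=O(\rho)$ in the same norm. A Neumann series gives the same form and bound for the inverse maps.

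These parameterizations are therefore balanced. Each true item parameter has moved by $O(\rho|\alpha(\theta_j^{[0]})|_*)$, which is $O(\rho)$ in every block norm. The pilot error $u$ has changed by $O(\rho)$. Together with (S4) and Lemma S3, this bounds every distance in the definition of regularity by $O(\rho)$. Taking $\rho$ small relative to $\epsilon$ closes the induction, including the case $t=0$.

All $m$ events occur with probability $1-O(m^3N^{-1/2})\to1$. Let $a_t$ be the expectation of $s^{[t]}$ restricted to the first $t$ events. Since $n_t\gtrsim N2^{t-m}$, Lemma S3 gives

$$
a_t\le\tfrac12a_{t-1}+O\big(2^{-m}+2^{(m-t)/2}N^{-1/2}\big).
$$

It follows that $a_m\lesssim2^{-m}+N^{-1/2}$. Also $\nu^{[m]}=O_P(N^{-1/2})$. Hence $\Delta^{[m]}=O_P(2^{-m}+N^{-1/2})$.

Now use the balanced parameterization $(Z^{[m]})^+$, which is independent of the final sample. Apply Lemma S2 and (S2) to the $\theta$-derivatives of $\ell_O(O,\theta^\top\bar z)$, with $\phi\asymp1+|O|$. Apply Lemma S2 also to the entries of

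$$
1\{A=a\}\,X(z-\Lambda^{(a)}X)^\top,
$$

with $\phi\asymp\|X\|$. These entries have mean zero at the true latent vector.

The quantity $e$ in Lemma S1 is therefore $O(\Delta^{[m]})+O_P(N^{-1/2})$. On the events above, $\Delta^{[m]}\lesssim2^{-m}+N^{-1/4}$, so $e$ is small with probability tending to one. Lemma S1 bounds the error by $O_P(2^{-m}+N^{-1/2})$, uniformly in $\delta$. Finally, (5) and $\hat\lambda\asymp\lambda$ give $2^{-m}\le2e^{-c\kappa}+2/N$ for some $c>0$. ∎

### E. Proof of Theorem 4

Put $n=\lambda_0$. Give each factor $n$ items with unit loading on that factor, zero loadings on the others, and zero intercept. Set $\theta_j=0$ for the remaining items. Then $\lambda=n$.

Let $Z_1=-1$ in the control arm, and let $Z_1$ have a law $G$ on $[0,1]$ in the treated arm. The other factors are independent random signs. All variables are independent of $X$. We take $O\in\{-1,1\}$ and specify its conditional mean below. Adding independent centered bounded noise would make $O$ continuous without changing the target or weakening the bounds.

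Write $b=1+\int z\,dG\in[1,2]$ and $v=\operatorname{Var}(Z_1)\in[1/4,1]$. For $K=1$ we have $\Xi=b^2\ge1$. Under squared loss, the first weight in $\Phi(\delta)$ ranges over $\gamma\pm\sqrt{\delta/v}$, where $\gamma=\operatorname{Cov}(O,Z_1)/v$. All our examples have $1/2\le\gamma\le2$, while $\sqrt{\delta/v}\le1/4$. The only nonzero coordinate of the target is thus its intercept,

$$
\beta_1^*(\delta)=b\big(\gamma-\sqrt{\delta/v}\big). \tag{S6}
$$

If two sample laws are within total variation $1/2$, every estimator misses one of their targets by at least half the separation with probability at least $1/4$. It suffices to construct such a pair for each term in the theorem.

**The term $N^{-1/2}$.** Let $G$ be uniform and set

$$
\mathbb E[O\mid Z,X,A,Y]=(1/2+t)Z_1,\qquad t\in\{0,1/(8\sqrt N)\}.
$$

Both distributions belong to $\mathcal P_2$. Their one-subject $\chi^2$ divergence is at most $4t^2/3$, so the sample Kullback–Leibler divergence is at most $1/48$. Pinsker's inequality gives the required total variation bound. By (S6), the targets differ by at least $1/(8\sqrt N)$.

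**The term $\lambda_0^{-1/2}$.** Again let $G$ be uniform. Define

$$
\tilde m=\mathbb E[Z_1\mid A,Y],\qquad \varsigma=\operatorname{sign}(Z_1-\tilde m),\qquad h=\varsigma-\mathbb E[\varsigma\mid A,Y].
$$

Set $\mathbb E[O\mid Z,X,A,Y]=Z_1/2+th$ for $t\in\{0,1/4\}$. Since $|h|\le2$, this defines two distributions in $\mathcal P_1$. Their observed laws coincide because $\mathbb E[h\mid X,A,Y]=0$. Moreover, $\operatorname{Cov}(h,Z_1)=\mathbb E|Z_1-\tilde m|$.

Put $d=1/(2\sqrt n)$. In the treated arm, the item laws at $Z_1=z$ and $Z_1=z+d$ have Kullback–Leibler divergence at most $nd^2/8$. Their total variation distance is therefore at most $1/8$, and

$$
\mathbb E_z|\tilde m-z|+\mathbb E_{z+d}|\tilde m-z-d|\ge7d/8.
$$

Integration over $z\in[0,1/2]$ gives $\mathbb E|Z_1-\tilde m|\gtrsim n^{-1/2}$. By (S6), the targets are separated by at least this order.

**The term $\sqrt\delta\,e^{-C'\lambda_0}$.** We use moment matching, a standard lower-bound method (Lepski et al., 1999). Set $\mathbb E[O\mid Z,X,A,Y]=Z_1/2$, so Assumption 4 holds. The observed law depends on $G$ only through the integrals of

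$$
\frac{z^le^{kz}}{(1+e^z)^n},\qquad l\in\{0,1\},\quad0\le k\le n. \tag{S7}
$$

Put $d=1/(2n+2)$, and let $\mathsf E$ be the shift $\mathsf Ef(z)=f(z+d)$. Define a signed measure $\pi$ on $\{0,d,\dots,1\}$ by

$$
\int f\,d\pi=\Big[\prod_{k=0}^n(\mathsf E-e^{kd})^2\{(1+e^z)^nf(z)\}\Big]_{z=0}.
$$

It annihilates the functions in (S7), and hence also $1$ and $z$. Its total variation is at most $(1+e)^{3n+2}$. Since $(\mathsf E-e^{kd})^2(z^2e^{kz})=2d^2e^{2kd}e^{kz}$,

$$
\int z^2\,d\pi=2d^2\sum_{k=0}^n\binom nke^{2kd}\prod_{l\ne k}(e^{kd}-e^{ld})^2\ge2d^2(n!\,d^n)^2\ge2d^2(4e)^{-2n}.
$$

Normalize the positive and negative parts of $\pi$, which have equal mass, and average each with the uniform law. The resulting distributions $G_+$ and $G_-$ give the same observed law, the same $b$, and $\gamma=1/2$. Their values of $v$ differ by at least $e^{-C'n}$ for an absolute constant $C'$. By (S6), their targets differ by at least $\sqrt\delta\,e^{-C'n}/2$. ∎
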